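# Theories That Leave One Thing to Discover

Claude

*Autonomous unpublished manuscript*

Martin and Osherson [13] study what a scientist can discover in the limit when reality is known to satisfy a first-order theory $T$. If the question is whether a given sentence holds, their answer is complete. Solvability has a finitary syntactic test, and for recursively enumerable $T$ a computable scientist does as well as any other. They also show that the cells of *every* solvable partition of the models of $T$ are countable unions of elementary classes. One might therefore hope to reduce all inquiry over $T$ to inquiry about sentences. At the least, a theory that leaves anything to be discovered might be expected to leave a sentence to be discovered, or some discovery within reach of a machine.

We show that these hopes fail, and we determine by how much. The data throughout are atomic formulas and their negations. For every $\Delta^1_2$ set $H$ of numbers there is a single first-order sentence whose models admit exactly one nontrivial solvable partition. Neither cell is elementary, and solving the partition requires an oracle that computes $H$. The bound $\Delta^1_2$ is exact. Whether a sentence leaves anything to be discovered is a $\Sigma^1_2$-complete question. On the positive side, the reduction to sentences does hold when all the cells are elementary, even if there are infinitely many of them.

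Here is the plan. Section 1 recalls the paradigm and earlier work. Section 2 states the main results, and Section 3 gives two conditions under which sentences suffice. Section 4 builds theories whose solvable problems can be listed completely. Section 5 supplies the combinatorial object to which this construction is applied. The proofs are collected in Section 6.

## 1. Logical setting

### 1.1. The paradigm

(1) CONVENTION: Vocabularies are countable and decidable, and identity is available. Structures are countable. A theory is a consistent set of sentences. The observable formulas are the basic ones, that is, atomic formulas and their negations. $N$ denotes the natural numbers.

The following notions come from [13]. An *environment* for a structure $\mathcal S$ lists, with pauses allowed, all the basic formulas true in $\mathcal S$ under some assignment of the variables onto its domain. *SEQ* is the set of finite initial segments of environments. A *problem* is a nonempty collection of disjoint nonempty classes of structures, here called its *cells*. A *scientist* is a partial map from *SEQ* to classes of structures. It *solves* a problem if, in every environment for a member of any cell $P$, all but finitely many of its conjectures are nonempty subclasses of $P$. Solvable problems have countably many cells [13, (25)]. A class is *elementary* if it is the class $MOD(\Gamma)$ of models of some set $\Gamma$ of sentences.

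(2) DEFINITION: Let theory $T$ be given.

(a) A *problem over $T$* is a partition of $MOD(T)$. It is *nontrivial* if it has at least two cells.

(b) $T$ is *fertile* if some nontrivial problem over $T$ is solvable.

(c) If $\theta$ is a sentence independent of $T$, then $(T,\{\theta,\neg\theta\})$ is the problem with cells $MOD(T\cup\{\theta\})$ and $MOD(T\cup\{\neg\theta\})$.

(d) A sentence $\theta$ is *$\Delta_2$ in $T$* if each of $\theta,\neg\theta$ is equivalent in $T$ to an $\exists\forall$ sentence.

Our starting point is formed by items (58), (87) and (66) of [13].

(3) FACT: Let theory $T$ be given.

(a) A problem $(T,\{\theta,\neg\theta\})$ is solvable iff $\theta$ is $\Delta_2$ in $T$.

(b) If such a problem is solvable and $T$ is recursively enumerable (*r.e.*), then it is computably solvable.

(c) Each cell of a solvable problem over $T$ is a countable union of classes $MOD(T\cup\Gamma)$, where each $\Gamma$ is a set of $\exists\forall$ sentences.

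### 1.2. Oracles

A lower bound would be less interesting if it reflected only the difficulty of writing down axioms for a cell. So we ask our machines merely to announce the cell's number.

(4) DEFINITION: An oracle $Y\subseteq N$ *solves* a problem if its cells can be numbered $P_0,P_1,\ldots$ so that some total $Y$-computable function of the data converges to $i$ on every environment for a member of $P_i$.

The classes $\Pi^1_1$, $\Sigma^1_2$ and $\Delta^1_2$ are the lightface ones. A *$\Pi^1_1$ singleton* is a sequence $z\in 2^N$ such that $\{z\}$ is $\Pi^1_1$. We need two standard consequences of the Novikov–Kondo–Addison uniformization theorem [14, §4E].

(5) FACT:

(a) Every nonempty $\Sigma^1_2$ subset of $2^N$ has a $\Delta^1_2$ member.

(b) Every $\Delta^1_2$ subset of $N$ is computable from some $\Pi^1_1$ singleton.

### 1.3. Earlier work

Solvability in the limit has well-known topological characterizations [11, 2]. For isomorphism types it has a characterization in infinitary logic [3]. Bazhenov and San Mauro [4] show that learnable finite families of computable structures can be learned with the halting oracle, though not always computably. Stephan [16] studies the oracles needed to classify a given $\Sigma^0_2$ class in the limit. Learnability is $\Pi^1_1$-complete in the codes for Borel equivalence relations [15], and $\Sigma^1_1$-complete for sequences of structures with repetitions allowed [6].

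In all this work the problem is handed to the scientist. Below, only the background theory is given, and *any* nontrivial problem over it may be chosen. A lower bound must then exclude every easier question about the same worlds. We know of no earlier bounds of this kind.

## 2. The price of a discovery

Let $\mathbf{Sym}_0$ consist of a unary function symbol $s$ and a unary predicate $D$. In Section 6.5 we fix, once and for all, a finite vocabulary $\mathbf{Sym}_1\supseteq\mathbf{Sym}_0$.

(6) THEOREM: Let $z$ be a $\Pi^1_1$ singleton. There is a theory $T$ with the following properties.

(a) Exactly one nontrivial problem over $T$ is solvable, and it has two cells.

(b) Neither cell is elementary. Hence no problem $(T,\{\theta,\neg\theta\})$ is solvable.

(c) An oracle solves the problem in (a) iff it computes $z$.

We may take $T$ to be a single sentence of $\mathbf{Sym}_1$. Alternatively, we may take $T$ to be a decidable theory in $\mathbf{Sym}_0$, axiomatized by one $\exists\forall$ sentence together with $\forall\exists$ sentences.

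The decidable version shows that the difficulty does not lie in deducing consequences from $T$. There is a matching upper bound.

(7) PROPOSITION: If $T$ is *r.e.* and fertile, then some $\Delta^1_2$ oracle solves a nontrivial problem over $T$.

Say that $T$ *demands* a set $H$ if $T$ is fertile and every oracle that solves a nontrivial problem over $T$ computes $H$. From (5)b, (6) and (7) we obtain:

(8) COROLLARY: The following are equivalent for $H\subseteq N$.

(a) Some single sentence demands $H$.

(b) Some decidable theory demands $H$.

(c) Some *r.e.* theory demands $H$.

(d) $H$ is $\Delta^1_2$.

For example, let $H$ be a complete $\Pi^1_1$ set. We get a sentence that leaves something to be discovered, but nothing that can be discovered with a hyperarithmetic oracle.

By (3)a, it is an arithmetical question whether a sentence $T$ admits a solvable problem $(T,\{\theta,\neg\theta\})$. No comparable test for fertility is possible.

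(9) THEOREM: The set of fertile sentences of $\mathbf{Sym}_1$ is $\Sigma^1_2$-complete under many-one reducibility.

## 3. When sentences suffice

The lone $\exists\forall$ axiom in Theorem (6) cannot be avoided. This follows from a familiar argument with unions of chains.

(10) PROPOSITION: Suppose that $T$ consists of $\forall\exists$ sentences. Then models of $T$ that satisfy the same $\exists$ sentences lie in the same cell of every solvable problem over $T$. Hence $T$ is fertile iff some $\exists$ sentence is independent of $T$.¹

Our second condition concerns the cells. When all of them are elementary, Fact (3)c can be strengthened.

(11) THEOREM: Let a solvable problem over $T$ be given, and suppose that all its cells are elementary. Then each cell has the form $MOD(T\cup\Gamma)$, where every member of $\Gamma$ is $\Delta_2$ in $T$. In particular, worlds in different cells are separated by a solvable problem $(T,\{\theta,\neg\theta\})$.

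For finitely many cells this follows from compactness and (3)a. For infinitely many we use Sierpiński's theorem on continua. Example (18) will show that a single non-elementary cell is enough to spoil the conclusion.

> ¹ For arbitrary $T$ the first assertion fails already in Example (11) of [13]. There $\omega$ and its reversal fall in different cells of a solvable problem $(T,\{\theta,\neg\theta\})$, yet they satisfy the same $\exists$ sentences. So $\theta$ is not equivalent in $T$ to a boolean combination of $\exists$ sentences. Items (63) and (64) of [13] thus need a further hypothesis on $T$. We make no use of them.

## 4. Theories from graphs

### 4.1. Readings

A *word* is a finite binary sequence, and $[w]$ is the set of members of $2^N$ that begin with the word $w$.

(12) DEFINITION: A *closed graph* on a nonempty closed set $X\subseteq 2^N$ is a closed, reflexive, symmetric relation $G\subseteq X\times X$. It is *effective* if it is $\Pi^0_1$. A set $B\subseteq X$ is *invariant* if $r\in B$ and $(r,r')\in G$ imply $r'\in B$.

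In a structure for $\mathbf{Sym}_0$, call a point an *origin* if it satisfies the formula $o(x)=\forall y\,(s(y)\neq x)$. The *reading* of a point $a$ is the member of $2^N$ whose $n$th digit is 1 iff $D(s^n(a))$ holds. Let $\delta_w(x)$ be the conjunction of basic formulas which says that the reading of $x$ begins with $w$.

(13) DEFINITION: For a closed graph $G$, the theory $T_G$ has these axioms.

(a) $s$ is one-one, and $\forall x\,(s^n(x)\neq x)$ for each $n\geq 1$.

(b) $\exists x\,\delta_w(x)$, for each word $w$.

(c) There is at least one origin.

(d) There are at most two origins.

(e) $\forall x\forall y\,\neg(o(x)\wedge o(y)\wedge\delta_v(x)\wedge\delta_w(y))$, whenever $[v]\times[w]$ is disjoint from $G$.

A model of $T_G$ is a disjoint union of *chains*, each a copy of the natural numbers or of the integers under successor. Since $G$ is closed, (e) says that the readings of the origins belong to $X$ and are related by $G$. Axiom (c) is $\exists\forall$, and the others are $\forall\exists$. If $G$ is effective then $T_G$ is *r.e.*

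The idea is that a scientist can locate an origin in the limit and copy down its reading. Looking elsewhere does not help, since by (b) every finite pattern is bound to turn up.

### 4.2. One axiom

To compress $T_G$ into a sentence we begin with a theorem of Craig and Vaught [7], which builds on work of Kleene.

(14) FACT: Suppose that $T$ is an *r.e.* theory in a finite vocabulary and has no finite models. Then there is a sentence $\kappa$, with finitely many additional predicates, such that the models of $T$ are exactly the reducts of models of $\kappa$.

This is not yet enough, because the new predicates would be observable and could give rise to new solvable problems. We hide them by a device in the spirit of Marker's extensions [12]. Let the new predicates be $Q_1,\ldots,Q_m$, where $Q_j$ has arity $k_j\geq 1$. Replace them by a unary predicate $V$, a binary predicate $<$, and predicates $F_j$ of arity $k_j+1$.

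(15) DEFINITION: A *frame* is a structure for $s,D,V,<,F_1,\ldots,F_m$ that meets the following conditions.

(a) $V$ is nonempty, includes $D$, and is closed under $s$. Outside $V$, $s$ is the identity.

(b) $F_j(\bar x,y)$ holds only if $\bar x$ lies in $V$ and $y$ does not. The *fibres* $\{y\mid F_j(\bar x,y)\}$, for $1\le j\leq m$ and $\bar x\in V^{k_j}$, are nonempty and pairwise disjoint, and they cover the complement of $V$.

(c) The relation $<$ holds only within fibres. It orders each fibre linearly and without endpoints, and at most one point of each fibre lacks an immediate successor.

The *core* of the frame is $(V,s,D)$. A fibre is *marked* if one of its points lacks an immediate successor.

Being a frame is expressed by one sentence. Let $\hat\kappa$ say that the structure is a frame whose core satisfies $\kappa$ when $Q_j(\bar x)$ is read as "the fibre indexed by $j,\bar x$ is marked." Write $\zeta$ for the order type of the integers. A fibre of type $\zeta$ is unmarked, and one of type $\zeta+1+\zeta$ is marked. So the cores of models of $\hat\kappa$ are exactly the reducts of models of $\kappa$. Notice also that a frame has the same origins as its core.

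(16) DEFINITION: A theory $T$ *presents* the closed graph $G$ if either $T=T_G$, or $T=\{\hat\kappa\}$ for a sentence $\kappa$ whose models have exactly the models of $T_G$ as their $\mathbf{Sym}_0$-reducts. In the first case each model counts as its own core. For invariant $B$, we let $P_B$ be the class of models of $T$ whose origins have their readings in $B$.

### 4.3. Characterization

(17) THEOREM: Suppose that $T$ presents the closed graph $G$ on $X$.

(a) The solvable problems over $T$ are exactly the problems $\{P_{B_i}\}$, where $\{B_i\}$ is a countable partition of $X$ into nonempty invariant $F_\sigma$ sets.

(b) For invariant $B$, the class $P_B$ is elementary iff $B$ is closed.

(c) If $G$ is effective and the partition in (a) is finite, then an oracle $Y$ solves $\{P_{B_i}\}$ iff each $B_i$ is $\Sigma^0_2(Y)$.

### 4.4. Examples

(18) EXAMPLE: Relate two members of $2^N$ when they are binary expansions of the same number in $[0,1]$. This is an effective closed graph, so it is presented by a single sentence $T$. Each model of $T$ determines a real number, and by (17) a machine can decide in the limit whether that number is 0. The models in which it is 0 form an elementary class. Yet no problem $(T,\{\theta,\neg\theta\})$ is solvable, since by (17)a,b it would divide $[0,1]$ into two nonempty closed sets.

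The countable unions in Fact (3)c can be as complicated as the topology permits, even when no other question is solvable.

(19) PROPOSITION: Let $\{B_0,B_1\}$ be any partition of $2^N$ into two nonempty $F_\sigma$ sets. There is a closed graph $G$ on $2^N$ such that $\{P_{B_0},P_{B_1}\}$ is the only nontrivial solvable problem over $T_G$.

The graph in (19) need not be effective. For our main results we need an effective graph whose invariant partitions are far from effective.

## 5. The parity graph

One can decide in the limit whether a finite set of numbers has even or odd size. The method breaks down once infinite sets are admitted. We shall attach to each $y\in 2^N$ a family of sets, all of which are finite just in case $y$ belongs to a given $\Pi^1_1$ class. The edges will ensure that parity is the only thing that can be asked about.

Let $A_0,A_1,\ldots$ be a standard enumeration of the $\Pi^1_1$ subsets of $2^N$, and put $A=\{0^e1z\mid z\in A_e\}$. This set is $\Pi^1_1$. By the normal form theorem there are nonempty trees $W_y$ of finite sequences of numbers such that $W_y$ has an infinite branch iff $y\notin A$. Moreover, whether a sequence of length $n$ belongs to $W_y$ is computable from the sequence and the first $n$ digits of $y$.

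For $u\subseteq N$, write $u_0<u_1<\cdots$ for its members and $|u|$ for its size. We regard a pair $(y,u)$ as a member of $2^N$ by interleaving $y$ with the characteristic function of $u$.

(20) DEFINITION:

(a) $X_y$ is the family of all $u\subseteq N$ with this property: for every $n\in N$ with $n+2\leq|u|$, there is $t\in W_y$ of length $n$ such that $t_i\leq u_{i+2}$ for all $i<n$.

(b) $X=\{(y,u)\mid u\in X_y\}$.

(c) The *parity graph* $G$ relates $(y,u),(y',u')\in X$ in two cases. One is $u=u'=\emptyset$. The other is that $y=y'$ and the symmetric difference $u\triangle u'$ is either empty or of the form $\{k,k+1\}$.

(d) $X^e$ is the set of $(y,u)\in X$ such that $y$ begins with $0^e1$, and $G_e$ is the restriction of $G$ to $X^e$.

(e) $O_y=\{(y,u)\mid u\in X_y\text{ is finite and of odd size}\}$.

A violation of (a) or of (c) can be recognized from finitely many digits. So $G$ and the $G_e$ are effective closed graphs.²

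(21) LEMMA: Let $e\in N$ be given. Invariance refers to $G_e$.

(a) Suppose that $y\in A$ begins with $0^e1$. Then $O_y$ and $X^e-O_y$ are nonempty, invariant and $\Sigma^0_2(y)$. Neither is closed.

(b) In any countable partition of $X^e$ into invariant $F_\sigma$ sets, every cell but one is a union of sets $O_y$ with $y\in A$.

> ² The $X_y$ are compact, hereditary and spreading, like the Schreier families of Banach space theory. There is also a topological precedent for Theorem (9). Ajtai and Becker showed that path-connectedness of compact subsets of $\mathbb R^3$ is complete at the second level of the projective hierarchy; see [10, §37].

## 6. Proofs

### 6.1. Three lemmas

Say that scientist $\Psi$ *locks onto* a class $P$ in a structure $\mathcal S$ if there are $\sigma\in SEQ$ and a finite assignment $a$ into $\mathcal S$ such that:

- $a$ is defined on the variables of $\sigma$ and satisfies $\sigma$;
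- $\Psi(\rho)$ is a nonempty subclass of $P$ whenever $\rho\in SEQ$ extends $\sigma$ and is satisfied in $\mathcal S$ by some extension of $a$.

This is the notion of locking pair in [13, (28)], which descends from [5], except that we do not require $\mathcal S\in P$.

Write $\mathcal S\sqsubseteq\mathcal S'$ if for every finite tuple $\bar a$ in $\mathcal S$ there is $\bar b$ in $\mathcal S'$ such that every $\exists$ formula true of $\bar b$ is true of $\bar a$. This is a form of the usual back-and-forth relation of level two [1], whose relevance to learning is known; see [6].

(22) LEMMA:

(a) If $\Psi$ locks onto $P$ in $\mathcal S$ and $\mathcal S\sqsubseteq\mathcal S'$, then $\Psi$ locks onto $P$ in $\mathcal S'$.

(b) Suppose that $\Psi$ solves a problem over $T$, that $P$ is one of its cells, and that $\mathcal S\models T$. Then $\Psi$ locks onto $P$ in $\mathcal S$ iff $\mathcal S\in P$.

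*Proof:* For (a), let $\sigma,a$ witness locking in $\mathcal S$. Let $b$ be the assignment into $\mathcal S'$, with the same domain as $a$, that $\sqsubseteq$ provides. The two assignments satisfy the same basic formulas, so $b$ satisfies $\sigma$. Satisfiability of $\rho$ by an extension of $b$ is expressed by an $\exists$ formula, so it implies satisfiability of $\rho$ by an extension of $a$. Hence $\sigma,b$ witness locking in $\mathcal S'$.

In (b), the direction from right to left is [13, (29)]. Conversely, let $\sigma,a$ witness locking. Extend $a$ to an assignment onto $\mathcal S$, and extend $\sigma$ to an environment for that assignment. From $\sigma$ onward, $\Psi$ conjectures nonempty subclasses of $P$. Since $\Psi$ solves the problem, $\mathcal S\in P$. ■

(23) LEMMA: If frames $\mathcal S$ and $\mathcal S'$ have the same core, then $\mathcal S\sqsubseteq\mathcal S'$.

*Proof:* By (15)c, every fibre contains arbitrarily long finite runs of consecutive points. Given $\bar a$ in $\mathcal S$, form $\bar b$ as follows. Keep the entries that lie in the core. Send the entries in each fibre, preserving their order, onto consecutive points of the corresponding fibre of $\mathcal S'$.

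Suppose that an $\exists$ formula holds of $\bar b$ in $\mathcal S'$, with witnesses $\bar c$. The core together with $\bar b$ and $\bar c$ forms a substructure of $\mathcal S'$. In each fibre, an entry of $\bar c$ that is not in $\bar b$ lies either below or above all the entries of $\bar b$ in that fibre. The fibres of $\mathcal S$ are nonempty and have no endpoints. So the identity on the core, together with $\bar b\mapsto\bar a$, extends to an embedding of this substructure into $\mathcal S$. The formula therefore holds of $\bar a$. ■

Let $T$ present a closed graph $G$, and let $M\models T_G$. If $T=T_G$, put $M^*=M$. Otherwise let $M^*$ be the frame with core $M$ whose fibre at $j,\bar x$ consists of the triples $(j,\bar x,n)$, for $n$ an integer, ordered by $n$. This frame need not satisfy $T$, which is why locking was defined for arbitrary structures.

(24) LEMMA: Suppose that $M$ and $M'$ are models of $T_G$, and that $M$ is a union of chains of $M'$. Then $M^*\sqsubseteq M'^*$.

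*Proof:* $M^*$ is a substructure of $M'^*$. Let $\bar a$ lie in $M^*$, and suppose that $M'^*\models\varphi(\bar a,\bar c)$ with $\varphi$ quantifier-free. It suffices to find witnesses for $\varphi(\bar a,\cdot)$ in $M^*$.

Let $d$ bound the number of occurrences of $s$ in any term of $\varphi$. Let $E$ be the finite set of points of $M'$ that occur in $\bar a\bar c$, or in the index $\bar x$ of a fibre point of $\bar a\bar c$. Put
$$E_0=\{s^i(x)\mid x\in E\cap M,\ i\leq d\}.$$
On each chain outside $M$ that meets $E$, choose a finite segment containing $x,s(x),\ldots,s^d(x)$ for every $x\in E$ on that chain. Each segment spells a word by means of $D$. Let $w$ be the concatenation of these words. By (13)b every power of $w$ occurs in $M$. Hence $w$ occurs on a segment of $M$ disjoint from $E_0$.

Let $g$ fix $E_0$ and move the chosen segments onto the successive pieces of this occurrence of $w$. Then $g$ is one-one, preserves $D$ and its complement, and satisfies $g(s^i(x))=s^i(g(x))$ for $x\in E$ and $i\leq d$. Extend $g$ to the fibre points of $\bar a\bar c$ by $g(j,\bar x,n)=(j,g(\bar x),n)$. The extended map fixes $\bar a$ and preserves the truth value of every atomic subformula of $\varphi$. So $M^*\models\varphi(\bar a,g(\bar c))$. ■

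### 6.2. Proof of Theorem (17)

Fix a computable chain $C$, shaped like the integers, on which every word occurs. For $r\in 2^N$, let $M_r$ be the disjoint union of $C$ with a chain whose origin has reading $r$. If $r\in X$ then $M_r\models T_G$. So every member of $X$ is the reading of an origin in some model of $T$. It follows that a partition of $X$ into nonempty invariant sets $B_i$ yields a problem $\{P_{B_i}\}$ over $T$.

*From scientists to partitions.* Suppose that $\Psi$ solves a problem $\{P_i\}$ over $T$. Let $M\models T_G$, and let $\mathcal S$ be any model of $T$ with core $M$. Then $\mathcal S\sqsubseteq M^*\sqsubseteq\mathcal S$, either trivially or by Lemma (23). By Lemma (22), $\Psi$ locks onto exactly one cell in $M^*$, namely the cell of $\mathcal S$. So this cell depends only on $M$. Call it $c(M)$. By Lemmas (24) and (22)a, $c(M)=c(M')$ whenever $M,M'\models T_G$ and $M$ is a union of chains of $M'$.

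Two consequences follow. First, suppose that $M$ has an origin with reading $r$. Adding a copy of $C$ to $M$ gives a model of $T_G$ in which both $M$ and a copy of $M_r$ are unions of chains. So $c(M)=c(M_r)$. Second, suppose that $(r,r')\in G$. Adding to $M_r$ a chain whose origin has reading $r'$ gives a model of $T_G$ in which both $M_r$ and a copy of $M_{r'}$ are unions of chains. So $c(M_r)=c(M_{r'})$.

Hence the sets
$$B_i=\{r\in X\mid \Psi\text{ locks onto }P_i\text{ in }M_r^*\}$$
are invariant, partition $X$, and satisfy $P_i=P_{B_i}$.

The structures $M_r^*$ can be given a common computable domain, on which only $D$ depends on $r$. Whether a finite assignment satisfies a finite data sequence in $M_r^*$ is then computable from finitely many digits of $r$. The definition of locking consists of an existential quantifier over $\sigma,a$, followed by a universal quantifier over $\rho$ and finite extensions of $a$. So each $B_i$ is $F_\sigma$. If $G$ is effective and $\Psi$ is given by a $Y$-computable function as in (4), the same definition shows that $B_i$ is $\Sigma^0_2(Y)$.

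*From partitions to scientists.* Let $\{B_i\}$ be a countable partition of $X$ into nonempty invariant $F_\sigma$ sets. Choose binary trees $U_{i,n}$ such that $B_i$ is the union over $n$ of the sets of infinite branches of $U_{i,n}$. If the partition is finite and its cells are $\Sigma^0_2(Y)$, choose the trees uniformly $Y$-computable. Fix an enumeration of the pairs $(i,n)$.

Given data $\sigma$, let $v$ be the first variable such that no formula $s(v')=v$, with $v'$ a variable, appears in $\sigma$. Let $w$ be the longest word such that all conjuncts of $\delta_w(v)$ appear in $\sigma$. Among the first $length(\sigma)$ pairs, find the earliest $(i,n)$ with $w\in U_{i,n}$, and conjecture $P_{B_i}$. If there is none, conjecture a fixed cell.

In an environment for a model of $T$, the variable $v$ stabilizes on the first one that names an origin. The words $w$ then grow to the reading $r$ of that origin. So the chosen pair stabilizes on the earliest $(i,n)$ such that $r$ is a branch of $U_{i,n}$. For this $i$, the model lies in $P_{B_i}$. The procedure is computable from the trees. This completes the proof of (a) and (c).

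*Elementary cells.* If $B$ is closed, then $P_B$ is axiomatized by $T$ together with the sentences $\forall x\,(o(x)\to\neg\delta_w(x))$, for all $w$ with $[w]\cap B=\emptyset$. Conversely, suppose that $P_B=MOD(\Gamma)$, and let $r$ lie in the closure of $B$. Every finite subset of
$$\Gamma\cup\{o(x)\}\cup\{\delta_w(x)\mid r\in[w]\}$$
is satisfiable. By compactness and Löwenheim–Skolem, some member of $P_B$ has an origin with reading $r$. So $r\in B$. This proves (b). ■

### 6.3. Proof of Proposition (19)

By (17)a it suffices to find a closed graph whose connected components, in the sense of graph theory, are $B_0$ and $B_1$. Write $B_0$ as a union of nonempty closed sets $E_0,E_1,\ldots$ with diameters tending to 0, and pick $p_n\in E_n$. Relate any two points of the same $E_n$. For $n\geq1$, also relate $p_n$ in both directions to a nearest point among $p_0,\ldots,p_{n-1}$. These distances tend to 0 because $2^N$ is totally bounded. Treat $B_1$ in the same way.

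The resulting relation has the required components and includes the diagonal. It is a union of closed pieces, and for each $\varepsilon>0$ only finitely many pieces contain a pair at distance $\varepsilon$ or more. So it is closed. ■

### 6.4. Proof of Lemma (21)

Write $v\preceq u$ if $|v|\leq|u|$ and $v_i\geq u_i$ for all $i<|v|$. Equivalently, $|v\cap[0,m]|\leq|u\cap[0,m]|$ for all $m$. We have:

(25) (a) $X_y$ contains every set with at most two members.

(b) If $u\in X_y$ and $v\preceq u$, then $v\in X_y$.

(c) $X_y$ has an infinite member iff $y\notin A$.

The first two clauses are immediate from (20)a. For the third, suppose that $u\in X_y$ is infinite. The nodes $t\in W_y$ with $t_i\leq u_{i+2}$ for all $i$ form an infinite, finitely branching tree. So $W_y$ has an infinite branch by König's lemma. Conversely, if $f$ is a branch of $W_y$, then every infinite $u$ with $u_{i+2}\geq f(i)$ for all $i$ belongs to $X_y$.

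Call two members of $X_y$ *linked* if the corresponding points of $X$ are joined by a finite path in the parity graph.

(26) CLAIM: Every $u\in X_y$ with at least two members is linked to $u-\{u_0,u_1\}$.

*Proof of (26):* Raise the least member one unit at a time until it equals $u_1-1$. Then delete $u_1-1$ and $u_1$. Each step changes the set by some $\{k,k+1\}$. Every set along the way is $\preceq u$, hence in $X_y$. ▮

Consequently, every finite member of $X_y$ of even size is linked to $\emptyset$. Since $\{k\}$ is adjacent to $\{k+1\}$, every finite member of odd size is linked to $\{0\}$.

To prove (21)a, let $y\in A$ begin with $0^e1$. Every edge with an end in $O_y$ keeps $y$ fixed and preserves parity. So $O_y$ and its complement are invariant, and by (25)a both are nonempty. The set $O_y$ is plainly $\Sigma^0_2(y)$. By (25)c its complement consists of the $(y',u)\in X^e$ such that either $y'\neq y$ or $u$ is finite and of even size. This set is also $\Sigma^0_2(y)$. Neither set is closed, since $(y,\{k\})\to(y,\emptyset)$ and $(y,\{0,k\})\to(y,\{0\})$ as $k\to\infty$.

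To prove (21)b, fix a countable partition of $X^e$ into invariant $F_\sigma$ sets. All the points $(y,\emptyset)$ of $X^e$ lie in one cell, which we call $B$.

(27) CLAIM: If $(y,u)\in X^e$ and $u$ is infinite, then $(y,u)$ and $(y,\{0\})$ belong to $B$.

*Proof of (27):* The set $K=\{v\mid v\preceq u\}$ is nonempty, compact, and included in $X_y$. By the Baire category theorem, some cell $B'$ includes a nonempty relatively open subset of $\{y\}\times K$. So there are $m\in N$ and $w\subseteq[0,m)$ such that the set of $v\in K$ with $v\cap[0,m)=w$ is nonempty, and $(y,v)\in B'$ for all such $v$. As an initial segment of a member of $K$, the set $w$ belongs to $K$.

Choose $j\geq m$ with $j-|w|$ even. Then $u_j\geq m$ and $j\geq|w|$. So the three sets
$$w,\qquad w\cup\{u_j\},\qquad w\cup\{u_i\mid i\geq j\}$$
belong to $K$, and they give points of $B'$. The first two have opposite parity. One of them is thus linked to $\emptyset$ and the other to $\{0\}$. By invariance, $B'=B$ and $(y,\{0\})\in B$.

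Now delete the $2l$ least members of the third set, where $2l\geq|w|$. What remains is $\{u_i\mid i\geq j+2l-|w|\}$. The same set results from $u$ by deleting an even number of its least members. By Claim (26), the third set is linked to $u$. Hence $(y,u)\in B$. ▮

Let $y$ begin with $0^e1$. If $y\notin A$, then (25)c and the two claims place all of $\{y\}\times X_y$ in $B$. If $y\in A$, then all members of $X_y$ are finite. Those of even size give points of $B$, and $O_y$ lies within a single cell. So every cell other than $B$ is a union of sets $O_y$ with $y\in A$. ■

### 6.5. Proof of Theorem (6)

Let $G$ be the parity graph. The theory $T_G$ is *r.e.* and has no finite models, so Fact (14) supplies a sentence $\kappa$ for it. Let $\mathbf{Sym}_1$ be the vocabulary of $\hat\kappa$. Let $\kappa_e$ be the conjunction of $\kappa$ with the sentence which says that the $y$-coordinate of every origin's reading begins with $0^e1$. The reducts of models of $\kappa_e$ are exactly the models of $T_{G_e}$. Thus:

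(28) The sentence $\hat\kappa_e$ belongs to $\mathbf{Sym}_1$, presents $G_e$, and is computable from $e$.

Choose $e$ with $A_e=\{z\}$, and put $y=0^e1z$. Let $T$ be either $\{\hat\kappa_e\}$ or $T_{G_e}$. By Lemma (21), the only nontrivial countable partition of $X^e$ into nonempty invariant $F_\sigma$ sets is $\{O_y,X^e-O_y\}$, and neither of its cells is closed. Theorem (17) now gives (6)a and (6)b.

If $Y$ computes $z$, then both cells are $\Sigma^0_2(Y)$. So $Y$ solves the problem, by (17)c. Conversely, if $Y$ solves the problem then $O_y$ is $\Sigma^0_2(Y)$. So is
$$\{y'\mid (y',\{0\})\in O_y\}=\{y\}.$$
One of the $\Pi^0_1(Y)$ classes whose union is $\{y\}$ must equal $\{y\}$. Thus $y$ is the only infinite branch of a $Y$-computable binary tree, and so $Y$ computes $y$ and $z$. This proves (6)c.

The form of the axioms of $T_{G_e}$ was noted after (13). It remains to show that this theory is decidable. Let $\eta_{k,w}$ say that at least $k$ origins satisfy $\delta_w$, where $k\in\{1,2\}$. Regard $s$ as a binary relation, and recall Hanf's theorem [9]. For structures of bounded degree in a finite relational vocabulary, it states that two structures are elementarily equivalent if each isomorphism type of neighborhood of finite radius occurs the same finite number of times in both, or infinitely often in both.

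In a model of $T_{G_e}$, every type of neighborhood that extends its full radius in both directions occurs infinitely often, by (13)b. The remaining neighborhoods are cut short by an origin, and their numbers are determined by the $\eta_{k,w}$. So models that agree on all the $\eta_{k,w}$ are elementarily equivalent. By compactness, every sentence is equivalent in $T_{G_e}$ to a boolean combination of them. Since the theory is *r.e.*, such a combination can be found by searching through proofs.

The truth of the combination depends only on the number of origins and the first $2n$ digits of their readings, for some $n>e$ that we can compute. It therefore suffices to decide whether $[v]\times[w]$ meets $G_e$, for words $v,w$ of length $2n$. (The case of one origin corresponds to $v=w$.)

Suppose that it does, at the pair $((y_1,u),(y_2,u'))$. If $u\triangle u'\subseteq[0,n]$, intersect both sets with $[0,n]$. Otherwise intersect both with $[0,n)$, which makes them equal. By (25)b, the new pair is still in $G_e\cap([v]\times[w])$. For subsets of $[0,n]$, membership in $X_{y_i}$ depends only on the first $n$ digits of $y_i$. So all later digits of $y_1$ and $y_2$ may be replaced by 0. Only finitely many candidate pairs remain, and each can be tested effectively. ■

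### 6.6. Proof of Proposition (7) and Theorem (9)

Let $T$ be *r.e.* Consider the functions $\psi$ from finite data sequences to $\{0,1\}$ that satisfy:

(29) (a) For every model $\mathcal S$ of $T$ and any two environments for $\mathcal S$, $\psi$ converges on both, and to the same value.

(b) Each of 0 and 1 is the limit of $\psi$ on some environment for a model of $T$.

Such a $\psi$ solves the two-cell problem defined by its limits. Conversely, from a solvable nontrivial problem over $T$ we obtain such a $\psi$ by merging all cells but one. So $T$ is fertile iff some $\psi$ satisfies (29).

Countable structures, assignments and environments can be coded by reals, and first-order satisfaction is $\Delta^1_1$ in the codes. Hence (29)a is $\Pi^1_1$ and (29)b is $\Sigma^1_1$, uniformly in an index for $T$. The set of suitable $\psi$ is therefore $\Sigma^1_2$. If it is nonempty, it has a $\Delta^1_2$ member by (5)a. This proves (7).

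The same calculation shows that the set of fertile sentences of $\mathbf{Sym}_1$ is $\Sigma^1_2$. By (28), Theorem (17)a and Lemma (21), the sentence $\hat\kappa_e$ is fertile iff $A_e\neq\emptyset$. The set $\{e\mid A_e\neq\emptyset\}$ is $\Sigma^1_2$-complete, which proves (9). ■

### 6.7. Proof of Proposition (10)

Let $\Psi$ solve a problem over $T$, and let $\mathcal S,\mathcal S'\models T$ satisfy the same $\exists$ sentences. By the method of diagrams, every structure elementarily equivalent to one of them embeds in a structure elementarily equivalent to the other. So there is an increasing sequence $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$ with $\mathcal S_{2n}\equiv\mathcal S$ and $\mathcal S_{2n+1}\equiv\mathcal S'$. Its union $\mathcal U$ satisfies $T$ because $T$ is $\forall\exists$.

Let $P$ be the cell of $\mathcal U$. By (22)b, some $\sigma,a$ witness that $\Psi$ locks onto $P$ in $\mathcal U$. The range of $a$ lies in some $\mathcal S_n$, and the same pair witnesses locking in $\mathcal S_n$ and in $\mathcal S_{n+1}$. So both belong to $P$. By (3)c, $P$ is closed under elementary equivalence. Hence $\mathcal S,\mathcal S'\in P$.

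It follows that a fertile $T$ has an independent $\exists$ sentence. The converse holds by (3)a. ■

### 6.8. Proof of Theorem (11)

We use two facts about compact Hausdorff spaces [8, §6.1]. The first is Sierpiński's theorem: a connected such space cannot be partitioned into countably many, and at least two, nonempty closed sets. The second is that points in different connected components are separated by a clopen set.

Let $Z$ be the Stone space of complete extensions of $T$. The cells $P_i$ correspond to a countable partition of $Z$ into closed sets $Z_i$. Write $p\leq q$ if every $\exists\forall$ sentence in $p$ belongs to $q$. This relation is closed and reflexive. By (3)c, if $p\leq q$ then $p$ and $q$ lie in the same $Z_i$.

We now join related points by segments. Let $\mu_p$ be the point mass at $p$. In the space of probability measures on $Z$, with the weak topology, put
$$K=\{(1-t)\mu_p+t\mu_q\mid p\leq q,\ 0\leq t\leq 1\}.$$
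Define $K_i$ in the same way, with $p,q$ restricted to $Z_i$. All these sets are compact, being continuous images of compact sets. The $K_i$ cover $K$. They are disjoint because members of $K_i$ give measure 1 to $Z_i$. By Sierpiński's theorem, every connected component of $K$ lies within one $K_i$.

Fix $p\in Z_i$ and $q\notin Z_i$. Then $\mu_p$ and $\mu_q$ lie in different components. So some clopen $U\subseteq K$ contains $\mu_p$ but not $\mu_q$. The set $W=\{r\in Z\mid\mu_r\in U\}$ is clopen in $Z$, and is therefore defined by a sentence $\theta_{p,q}$.

We claim that $\theta_{p,q}$ is $\Delta_2$ in $T$. If $r\leq r'$, the segment from $\mu_r$ to $\mu_{r'}$ is a connected subset of $K$, so $r\in W$ iff $r'\in W$. Hence, for any $r\in W$ and $r'\notin W$, some $\exists\forall$ sentence belongs to $r$ but not to $r'$. By compactness of $Z-W$, a finite conjunction of such sentences belongs to $r$ and to no member of $Z-W$. By compactness of $W$, a finite disjunction of these conjunctions defines $W$. So $\theta_{p,q}$ is equivalent in $T$ to an $\exists\forall$ sentence. The same argument applies to $Z-W$, which proves the claim.

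Finally, fix $q\notin Z_i$. Since $Z_i$ is compact, it is covered by finitely many of the sets defined by the $\theta_{p,q}$, $p\in Z_i$. The disjunction $\theta_q$ of these sentences is $\Delta_2$ in $T$, belongs to every member of $Z_i$, and does not belong to $q$. Therefore $P_i=MOD(T\cup\{\theta_q\mid q\notin Z_i\})$. The last assertion of the theorem follows from (3)a. ■
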